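# Pure Equilibria in Large Type-Primary Assortment Games with Random Fixed Costs: Almost Never in Prices, Almost Always in Quantities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when competing brands have equilibrium assortments if every product carries a fixed cost. Consumers follow a nested logit model in which they choose a product type first and a brand second. We fix the number of brands and let the number of types grow. Types are drawn independently, utilities are bounded, and fixed costs are independent with bounded, positive, nonincreasing densities on $(0,\infty)$. If brands choose assortments and prices simultaneously, the probability that a pure-strategy Nash equilibrium exists falls to zero exponentially. If they choose assortments and quantities, and prices clear the market, this probability tends to one. Neither result restricts the degree of nesting or the strength of the no-purchase option. If each brand has a fixed uniform margin, existence is governed by an explicit and sharp ceiling on market shares. The existence results require that no brand be at least as attractive as another in every type. The equilibria we construct are exact and withstand arbitrary changes of a brand's whole assortment.

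*Key words:* assortment competition; economies of scale; nested multinomial logit model; pure-strategy equilibrium; product entry

## 1. Introduction

Brands in a retail category meet each other in many product types at once. Each product must sell enough to cover the cost of carrying it, and its sales depend on everything else on the shelf. Predictions about variety and prices in such a category usually rest on a pure-strategy equilibrium of this game. Because fixed costs make the decisions discrete, the usual fixed-point arguments do not show that one exists.

Kök and Xu (2011) describe equilibrium assortments under two consumer choice hierarchies. The harder one is their type-primary model, in which rival brands share every nest. They derive necessary conditions for equilibrium and leave existence unresolved. Their numerical study of this model contains a puzzle. With fixed prices and seven types, they find an equilibrium in all 36 instances. With endogenous prices and two types, they find one in only 10, and they report none with more types.

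We settle the existence question for large random categories with any fixed number of asymmetric brands. We use the fixed-plus-linear operational cost of their type-primary analysis and let the fixed cost vary across products. Under the distributional conditions of Assumption 1, the paper makes three contributions.

First, the game in which brands choose assortments and prices together almost never has a pure equilibrium. This holds however strong the no-purchase option is and however close demand is to the multinomial logit.

Second, the game in which brands choose assortments and quantities almost always has an exact pure equilibrium. Demand and costs are the same, and prices are still endogenous. Economies of scale alone are therefore not what destroys equilibrium.

Third, with fixed prices, equilibrium market shares obey an explicit ceiling. The ceiling gives necessary and sufficient conditions for existence across all admissible cost distributions and, for exchangeable brands, across all values of the no-purchase option.

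Existing theory covers different games. Gallego and Wang (2014) and Nocke and Schutz (2018) study multiproduct price competition without fixed product costs. Besbes and Sauré (2016) study assortment and price competition under the multinomial logit model with display constraints. Novshek (1985) and Dubey et al. (2006) allow nonconvex decisions when each player affects the others through a single number, which is not the case under type-primary choice. Jia (2008) obtains existence for two retail chains from complementarity among a chain's stores, whereas a brand's products cannibalize each other.

Related games underlie empirical work on product entry (Eizenberg 2014, Wollmann 2018, Fan and Yang 2025), where prices are usually set in a second stage. It is known that small entry games can lack pure equilibria (Kline and Tamer 2024), and that fixed costs can have the same effect in homogeneous-good price competition (Sharkey and Sibley 1993). Our negative results show when such cycles must occur somewhere in a category whose types are linked through demand.

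Our method is related to work on large nonconvex games. The Shapley–Folkman lemma (Starr 1969) gives *approximate* pure equilibria when there are many small players (Azrieli and Shmaya 2013, Liu et al. 2023). We obtain *exact* equilibria among a few large players. To do so, we use types that either of two brands could occupy to correct the category totals. The idea of reserving a flexible part of a structure to remove a residual error comes from the absorption method in combinatorics (Rödl et al. 2006).

Section 2 sets up the model. Sections 3 and 4 treat endogenous and fixed prices, §5 compares the regimes, and §6 concludes. The appendix contains the proofs.

## 2. Model

There are $N\ge2$ brands and $n$ product types. Brand $b$ can offer one product of each type, and its assortment is $S_b$. Let $\mu>1$ be the intertype heterogeneity parameter, and write $\gamma=1/\mu$ and $\sigma=1-\gamma$. We measure money in units of $\mu$.

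Product $(b,t)$ has attractiveness $v_{bt}$ when sold at unit cost. At margin $m_{bt}\in\mathbb R$, its net attractiveness is $z_{bt}=v_{bt}e^{-m_{bt}/\gamma}$. If it is not offered, $z_{bt}=0$. There are $n$ customers and the no-purchase option has weight $nv_0>0$, so a product's sales remain of order one as the category grows. With $Z_t=\sum_bz_{bt}$, sales are

$$q_{bt}=\frac{z_{bt}Z_t^{\gamma-1}}{\Delta},\qquad \Delta=v_0+\frac1n\sum_tZ_t^\gamma. \tag{1}$$

Brand $b$ has market share $s_b=n^{-1}\sum_tq_{bt}$, and the no-purchase probability is $P_0=v_0/\Delta$. Offering a product incurs a fixed cost $\kappa_{bt}$, so the brand's profit is $\sum_{t\in S_b}(m_{bt}q_{bt}-\kappa_{bt})$.

We consider three regimes. In each, brands know all the data and move simultaneously.

- **Price setting.** Each brand chooses its assortment and margins.
- **Quantity setting.** Each brand chooses its assortment and a positive quantity of each offered product. Margins are obtained by inverting (1):
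$$m_{bt}=\gamma\ln v_{bt}-\gamma\ln q_{bt}-\sigma\ln\sum_aq_{at}+\ln(P_0/v_0), \tag{2}$$
where $P_0=1-\sum_as_a$. Sellers earn $-\infty$ if $P_0\le0$.
- **Fixed prices.** Each brand chooses only its assortment and earns the same positive margin on all its products. After rescaling, this margin is 1 and $z_{bt}=v_{bt}$ for offered products.

**Assumption 1.** *(a) The vectors $v_t=(v_{bt})_b$ are independent copies of a vector $v$ with compact support in $(0,\infty)^N$, and $\Pr(v_a<v_b)>0$ for all $a\ne b$. (b) The costs are independent of each other and of the $v_t$. The cost $\kappa_{bt}$ has a density $f_b$ that is bounded, positive, and nonincreasing on $(0,\infty)$.*

Part (a) allows any correlation among brands within a type. For example, brands may share a common type popularity up to arbitrarily small shocks. Part (b) covers exponential and half-normal costs.

Throughout, *equilibrium* means pure-strategy Nash equilibrium. *With high probability* means with probability tending to one as $n\to\infty$, all other primitives being fixed. The letter $K$ denotes positive constants independent of $n$.

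## 3. Endogenous Prices

### 3.1. Price Setting

**Proposition 1.** *Under Assumption 1, for every $N\ge2$, $\mu>1$, and $v_0>0$, the price-setting game has an equilibrium with probability at most $Ke^{-n/K}$.*

A brand that is alone in a type charges a high margin, which invites entry. After entry it charges less, and the entrant may no longer cover its fixed cost. The difficulty is that a lower rival price can also make entry *more* attractive, because a multiproduct entrant then takes more of its sales from the rival and fewer from itself. The proof shows that this effect cannot prevail for both members of a pair of brands.

The phenomenon does not depend on dispersed costs. The next result holds for every $n$ in the symmetric duopoly of Kök and Xu.

**Proposition 2.** *Suppose $N=2$, $v_{1t}=v_{2t}$ for all $t$, and all fixed costs are equal. There is a $\rho>1$, depending only on $\mu$, with the following property. If a price-setting equilibrium with both shares at most $2/5$ has a shared type and an exclusive type, then two consecutive types in the popularity ranking differ in attractiveness by a factor of at least $\rho$.*

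In this range of shares, partially overlapping assortments require a gap in the popularity curve. The required gap does not shrink as the category grows.

### 3.2. Quantity Setting

**Proposition 3.** *Under Assumption 1, for every $N\ge2$, $\mu>1$, and $v_0>0$, the quantity-setting game has an equilibrium with high probability. Moreover, there is a nonempty open set of share vectors such that each of its nonempty open subsets contains the share vector of an equilibrium with high probability.*

Given the category totals, each type is a small entry game. Solving these games separately and rounding leaves an error of order $1/n$ in the totals. This is not enough, because the product closest to breaking even is typically within $1/n$ of doing so.

However, a positive fraction of types can support either of two brands. Reassigning these types moves the totals over an open set. Within that set we find totals at which no product is close enough to breaking even for the rounding error to matter. The same flexibility makes equilibrium market shares indeterminate, even in the limit.

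## 4. Fixed Prices

Existence for every instance is too much to ask.

**Proposition 4.** *There is a fixed-price game with two identical brands, three types, and equal fixed costs that has no equilibrium.*

For large categories, define

$$s^*(r)=\frac{1-(1+r)^{\gamma-1}}{1+r^\gamma-(1+r)^\gamma}. \tag{3}$$

This function is strictly increasing, and $s^*(1)=1/2$. Let $r_b<1$ be the minimum of $v_a/v_b$ over rivals $a$ and over the support of $v$. The *ceiling* of brand $b$ is $s_b^*=s^*(r_b)<1/2$. Its *stand-alone share* is

$$\bar s_b=\frac{\mathbb E\,v_b^\gamma}{v_0+\mathbb E\,v_b^\gamma},$$

the limiting share it would have if it offered every type and had no rivals.

**Proposition 5.** *Consider the fixed-price game under Assumption 1.*

*(i) For every $\eta>0$, the probability that some equilibrium has $s_b\ge s_b^*+\eta$ for some $b$ is at most $Ke^{-n/K}$.*

*(ii) If $\bar s_b\le s^*_b$ for all $b$, an equilibrium exists with high probability. Otherwise there are cost densities satisfying Assumption 1 for which, with high probability, none exists.*

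*(iii) Suppose the brands are exchangeable, meaning that the law of $(v,\kappa)$ is invariant under relabeling them. If $Ns_1^*\ge1$, then for every $v_0>0$ an equilibrium exists with high probability. If $Ns_1^*<1$, then for every sufficiently small $v_0$, with high probability none exists.*

A brand above its ceiling gains more from entering a type held by a weak rival than from entering the same type when it is vacant. The rival prefers to be alone. One brand then follows while the other leaves, and no assortment is stable.

## 5. Summary and Comparison of the Regimes

**Table 1. Limiting Probability of a Pure Equilibrium Under Assumption 1**

| Regime | Condition | Limit |
|---|---|---|
| Price setting | None | 0 |
| Quantity setting | None | 1 |
| Fixed prices | $\bar s_b\le s_b^*$ for all $b$ | 1 |
| Fixed prices, exchangeable brands | $Ns_1^*\ge1$ | 1 |
| Fixed prices, exchangeable brands | $Ns_1^*<1$ and $v_0$ small | 0 |

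To illustrate the ceiling, take $\gamma=0.7$, close to the base case of Kök and Xu. If attractiveness within a type differs by a factor of up to 2, the ceiling is about 0.40, and three exchangeable brands are needed for existence at every $v_0$. If the factor is 10, the ceiling is about 0.22 and five are needed.

The contrast between fixed prices and price setting agrees with their computations, although those use few types and a power cost function.

## 6. Conclusion

In large type-primary categories with random fixed costs, existence of equilibrium depends on what brands commit to together with their assortments. Price commitments almost always rule it out. Quantity commitments almost always permit it, with a range of possible market shares. With fixed prices, the ceiling (3) marks the boundary.

The analysis has limits. It keeps the number of brands fixed and gives no convergence rate for the existence results. It does not cover general concave costs or mixed strategies. It also leaves open the two-stage game in which prices are set after assortments are observed.

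## Appendix

For a product with net attractiveness $z$ facing total rival attractiveness $y$ in its type, put

$$w=z(z+y)^{\gamma-1},\qquad d=(z+y)^\gamma-y^\gamma .$$

Then $0<d\le w$. The product sells $w/\Delta$ and adds $d$ to $n\Delta$.

Let $\pi_b=n^{-1}\sum_tm_{bt}q_{bt}$. Call $G=mw-\pi_bd$ the product's *contribution*, with $G=0$ if it is not offered. If brand $b$ deviates while rival assortments and prices stay fixed, (1) gives

$$n(\pi_b'-\pi_b)=\frac1{\Delta'}\sum_t(G_t'-G_t), \tag{4}$$

where both contributions use the old $\pi_b$. Under fixed prices, (4) holds with $m=1$ and $\pi_b=s_b$.

### A.1. Price Setting

In equilibrium $\pi_b\ge0$, and by (4) each margin maximizes $G$. If $x$ is the product's share within its type, the first-order condition is

$$m=\frac{\gamma(1+\pi_b)}{1-\sigma x}, \tag{5}$$

as in Proposition 7 of Kök and Xu. Thus $0<m\le1+\pi_b$, so $\Delta\le K$ and $\pi_b/(1+\pi_b)\le s_b$. It follows that $\pi_b\le K$ and $\pi_a\pi_b\le1$ for $a\neq b$.

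A brand alone in a type has margin $1+\pi_b$. If exactly $a$ and $b$ are present, $b$'s within-type share solves

$$\ln\frac{x}{1-x}=\ln\frac{v_b}{v_a}+\frac{1+\pi_a}{\gamma+\sigma x}-\frac{1+\pi_b}{1-\sigma x}. \tag{6}$$

The left side increases and the right side decreases in $x$. The solution is therefore unique and continuous in the data.

**Lemma 1.** *Let $\pi_a,\pi_b\ge0$ and $\pi_a\pi_b\le1$. For at least one labeling of the two brands, $b$ can obtain a strictly larger contribution against $a$'s margin $1+\pi_a$ than it obtains in the solution of (5)–(6). Any labeling with $\pi_b\le\ln(1/x)$ has this property.*

**Proof.** Write $\pi=\pi_b$, $p=1+\pi$, and $\delta=\sigma x/(\gamma+\sigma x)$. By (5), $a$'s margin when alone exceeds its two-brand margin by $\omega=(1+\pi_a)\delta$. Define

$$J(x)=\frac{1-(1-x)^\gamma}{x}=\gamma\int_0^1(1-xt)^{-\sigma}dt .$$

This function is convex, $J\ge\gamma$, and $J(1)=1$. In the two-brand solution, $b$'s contribution is $wA$, where

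$$A=m-\pi J(x),\qquad w=v_b^\gamma e^{-m}x^\sigma=z_a^\gamma x(1-x)^{-\gamma}.$$

Raising $a$'s margin by $\omega$ multiplies $z_a^\gamma$ by $e^{-\omega}$. For $u\in[0,\omega]$, let $b$ respond with the margin that changes $w$ to $we^{-u}$. Its new within-type share $x'\in[x,1)$ satisfies

$$L+\gamma\Lambda=\omega-u,\qquad L=\ln\frac{x'}x,\qquad \Lambda=\ln\frac{1-x}{1-x'} .$$

Its margin is $m+u+\sigma L$, and its contribution is

$$we^{-u}\big(A+u+B(x')\big),\qquad B(x')=\sigma L-\pi\big(J(x')-J(x)\big). \tag{7}$$

*Case 1: $\pi\le\ln(1/x)$.* Take $u=0$, so that $x'>x$. The function $B$ is strictly concave, $B(x)=0$, and $B(1)\ge\sigma(\ln(1/x)-\pi)\ge0$. Hence $B(x')>0$, as required.

*Case 2: Case 1 fails for both labelings.* Choose the labeling with $x\le1/2$, and put

$$H(x)=-\frac{\ln(1-x)}x=\int_0^1\frac{dt}{1-xt}.$$

Then $\pi>\ln2$ and $\pi\le1/\pi_a<1/(xH(x))$. Since $H(x)\ge1/(1-x/2)$, we obtain

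$$p/\pi<5/2,\qquad \omega\le p\delta/\pi,\qquad px\le5/4 .$$

Using $J\ge\gamma$, $\gamma=(1-\delta)(\gamma+\sigma x)$, and $\gamma+\sigma x\le1-\sigma x$, we also obtain

$$A\le\gamma+\frac{\gamma\sigma px}{1-\sigma x}\le(1-\delta)(\gamma+\sigma x+\sigma px)\le\tfrac74(1-\delta).$$

Take $u=\min\{\omega,\tfrac52(\delta-\tfrac12)^+\}$. If $u>0$, then

$$Ae^u\le\tfrac74(1-\delta)e^{5(\delta-1/2)/2}\le0.7e^{1/4}<1.$$

This gives $A(e^u-1)<u$, that is, $e^{-u}(A+u)>A$. If $u=\omega$, then $x'=x$ and we are done. It remains to show that $B(x')>0$ when $u<\omega$.

In that case $L>0$ and $L+\gamma\Lambda\le pL_0/\pi$, where $L_0=\min\{\delta,1/2\}$. The integral formulas give $J'(x)\le\gamma\sigma H'(x)<\gamma\sigma/(1-x)$. Hence

$$B(x')/\sigma\ \ge\ L-\pi\gamma\big(H(x')-H(x)\big)\ >\ L-\pi\gamma\Lambda. \tag{8}$$

If $L\ge L_0$, then $\pi\gamma\Lambda\le pL_0-\pi L\le L$, and (8) suffices.

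If $L<L_0$, put $j=e^L-1<2/3$. Because $x\le1/2$,

$$\gamma\le\frac{1-\delta}{1+\delta}\le e^{-2\delta}\le(1+j)^{-2}.$$

The function $H$ is increasing and log-convex, being an integral of such functions. Therefore $[H((1+j)x)/H(x)-1]/x$ increases in $x$, and

$$\pi\big(H(x')-H(x)\big)<2\left(\frac{H((1+j)/2)}{H(1/2)}-1\right)=:jR(j).$$

The function $R$ has a power series with positive coefficients, so it is convex. Direct evaluation gives $R(0)<0.89$ and $R(2/3)<1.66<5/3$. Thus $R(j)<1+j$, and

$$\pi\gamma\big(H(x')-H(x)\big)<j/(1+j)\le L .$$

Now (8) gives $B(x')>0$. □

**Proof of Proposition 1.** The equilibrium values of $(\pi,\Delta)$ lie in a compact set on which $\pi\ge0$, $\pi_1\pi_2\le1$, and $\Delta\ge v_0$. Fix a point of this set and a vector $v$ in the support. Label brands 1 and 2 as $a,b$ according to Lemma 1.

Let $G$ be $b$'s two-brand contribution and $G'$ its best contribution against the margin $1+\pi_a$. Any brand $c$ obtains a contribution of at least $w\ge1/K$ by charging $1+\pi_c$. Hence $G'>\max\{G,0\}$.

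Choose $\kappa_a$ so small that $a$ must offer the type. Choose the costs of all brands other than $a,b$ so large that they cannot offer it. Finally, choose

$$\max\{G,0\}<\Delta\kappa_b<G'.$$

A one-product deviation changes $\Delta$ by $O(1/n)$. For large $n$, (4) therefore shows that $b$ gains by entering if it is absent and by leaving if it is present.

All these inequalities are strict. They persist on a neighborhood of $(\pi,\Delta)$ and a neighborhood of $(v,\kappa)$, and the latter has positive probability. Cover the compact set by finitely many neighborhoods of the first kind. Except with probability $Ke^{-n/K}$, each corresponding neighborhood of the second kind contains a type. No equilibrium then exists. □

**Proof of Proposition 2.** Both gross profits $\pi_a,\pi_b$ are at most $2/3<\ln2$. Suppose $\pi_b\ge\pi_a$. In a shared type, (6) gives $x_b\le1/2$ and $\ln(x_a/x_b)\le2(\pi_b-\pi_a)$. Hence $\pi_b\le\ln(1/x_b)$, and

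$$x_b/x_a\ge e^{2\pi_a}/4\ge e^{\pi_a}-1 ,$$

which says that $\pi_a\le\ln(1/x_a)$. Lemma 1 thus applies to both labelings.

For a type of attractiveness $v$, the two contributions in the lemma are $v^\gamma G$ and $v^\gamma G'$, where $G$ and $G'>0$ depend only on $(\gamma,\pi_a,\pi_b)$. By compactness, $G\le\rho^{-\gamma}G'$ for some $\rho>1$ depending only on $\gamma$.

Let $t$ be a most popular exclusive type. The brand absent from $t$ can exchange any shared type for $t$ without changing its fixed costs. By (4), every shared type must be at least $\rho$ times as attractive as $t$. Every type strictly more popular than $t$ is offered, since otherwise the owner of $t$ would move to it. All such types are therefore shared, which gives the gap. □

### A.2. Two Lemmas for the Existence Results

We summarize the category by a *state* $\theta\in\mathbb R^N$, with

$$\Delta(\theta)=v_0\Big(1+\sum_a\theta_a\Big),\qquad s_b(\theta)=v_0\theta_b/\Delta(\theta).$$

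A profile has state $\theta$ when $n^{-1}\sum_tw_{bt}=v_0\theta_b$ for all $b$.

In each regime we shall define, for every set $E$ of brands present in a type, a vector of sales weights $w(v,E,\theta)$ and cost thresholds $g_b(v,E,\theta)>0$. These functions and their $\theta$-derivatives will be continuous in $(v,\theta)$ on an open set of states.

Call $E$ *stable* if $\kappa_b\le g_b$ for $b\in E$ and $\kappa_b\ge g_b$ for $b\notin E$. We shall verify three properties.

- **(P1)** A stable set always exists.
- **(P2)** For $a\ne b$, $g_b(v,\{a\},\theta)<g_b(v,\{b\},\theta)$. A brand alone has weight $c_b(\theta)v_b^\gamma$ with $c_b>0$, and absent brands have weight zero.
- **(P3)** At every positive state, there is a direction in which all thresholds have strictly negative derivatives.

Fix $\varepsilon\in(0,1]$. Types $t\le\varepsilon n$ are *free* and may be assigned any stable set. The others follow a prescribed stable rule $E^\circ(v,\kappa,\theta)$ that, for each $\theta$, is almost surely constant near $\theta$.

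Let $\bar w$ be the average of $w$ over all stable sets, and put

$$\Gamma(\theta)=(1-\varepsilon)\,\mathbb E\,w(v,E^\circ,\theta)+\varepsilon\,\mathbb E\,\bar w .$$

Costs have no atoms, so the family of stable sets is also almost surely locally constant. Hence $\Gamma$ is continuous. It is positive in every coordinate, because with positive probability $\{b\}$ is the only stable set.

**Lemma 2.** *Suppose (P1)–(P2) hold and $\Gamma(\theta^*)=v_0\theta^*$. There is a ball $O$ around $\theta^*$ such that, with high probability, every $\theta\in O$ admits permitted stable sets $E_t$ with*

$$\Big|\frac1n\sum_tw(v_t,E_t,\theta)-v_0\theta\Big|\le\frac Kn. \tag{9}$$

**Proof.** Let $C_n(\theta)$ be the convex hull of the attainable averages. For a unit vector $\ell$, the law of large numbers shows that the support function of $C_n(\theta^*)-v_0\theta^*$ converges to

$$\varepsilon\,\mathbb E\Big[\max_{E\text{ stable}}\ell\cdot w-\ell\cdot\bar w\Big]. \tag{10}$$

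The convergence is uniform in $\ell$, because these functions share a Lipschitz constant.

We claim that (10) is positive. By (P2), for every $v$ and $a\ne b$, both $\{a\}$ and $\{b\}$ are stable with positive conditional probability. If (10) were zero, then $\ell_ac_av_a^\gamma=\ell_bc_bv_b^\gamma$ almost surely. Since $v_a/v_b$ is not constant, this forces $\ell_a=\ell_b=0$ for all pairs, a contradiction. By compactness, (10) is at least some $3\eta>0$ for all unit $\ell$.

As $O$ shrinks, the probability that a type's permitted sets vary over $O$ tends to zero. For small $O$, with high probability, the support function of $C_n(\theta)-v_0\theta$ is therefore at least $\eta$ for all $\theta\in O$ and all unit $\ell$. Hence $v_0\theta\in C_n(\theta)$.

The Shapley–Folkman lemma (Starr 1969) states that a point in a sum of convex hulls of subsets of $\mathbb R^N$ can be represented with all but at most $N$ summands in the subsets themselves. Rounding those $N$ summands gives (9). □

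Call a type *$h$-marginal* at $\theta$ if $|\kappa_b/g_b(v,E,\theta)-1|\le h$ for some $b$ and $E$. Bounded densities imply that this has probability at most $Kh$.

By (P3), every nonempty open subset of $O$ contains a segment $I$ along which all $\ln g_b$ decrease at rate at least $1/K$. Give $I$ the uniform probability measure, written $|\cdot|$.

**Lemma 3.** *Fix $M>0$. Let $U_n\subseteq I$ be the set of states at which no type is $M/n$-marginal. Then $\mathbb E|U_n|$ is bounded away from zero for large $n$, and $|U_n|\ge\frac12\mathbb E|U_n|$ with high probability.*

**Proof.** Let $p(\theta)\le KM/n$ be the probability that one type is $M/n$-marginal at $\theta$. Then $\Pr(\theta\in U_n)=(1-p(\theta))^n$ is bounded away from zero.

Let $p(\theta,\theta')$ be the probability that the type is $M/n$-marginal at both states. The covariance of the events $\theta\in U_n$ and $\theta'\in U_n$ is at most $np(\theta,\theta')$. Any one type is $M/n$-marginal on a subset of $I$ of measure at most $KM/n$. Integrating over $I\times I$ gives

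$$\operatorname{Var}|U_n|\le n(KM/n)^2\to0 .$$

Chebyshev's inequality completes the proof. □

### A.3. Quantity Setting

**Proof of Proposition 3.** *Step 1: Reduction to single types.* By (2), brand $b$'s profit is separable across types except for the term $ns_b\ln(P_0/v_0)$. This term is concave in the brand's quantities. At a profile with state $\theta$, its derivative with respect to each of them is $-\ln\Delta-\theta_b$.

Replacing the term by its tangent gives an upper bound on profit that is exact at the profile. Hold $\Delta$ at its value there and write $w=\Delta q$. The brand is then playing a best response if, in each type, it maximizes

$$w\big(\alpha_b-\gamma\ln w-\sigma\ln(w+y)\big)-\Delta\kappa_b\mathbf 1\{w>0\}, \tag{11}$$

where $\alpha_b=\gamma\ln v_b-\theta_b$ and $y$ is now the rivals' total sales weight in the type.

The first term of (11) is strictly concave in $w$. Its maximum $\phi_b(y)$ is positive and strictly decreasing in $y$.

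*Step 2: One type.* Fix a nonempty set $E$. Write $W$ for the total weight and $x_b=w_b/W$. The first-order conditions are

$$\alpha_b-\ln W=\gamma+\gamma\ln x_b+\sigma x_b,\qquad b\in E. \tag{12}$$

Each solution $x_b$ decreases from $\infty$ to 0 as $W$ increases. Thus $\sum_{b\in E}x_b=1$ determines a unique $W(E)$, which increases when a brand is added. This defines $w(v,E,\theta)$. Set $g_b=\phi_b(\sum_{a\ne b}w_a)/\Delta(\theta)$.

By (12), $w_b=e^{\alpha_b-\gamma}x_b^\sigma e^{-\sigma x_b}$, which increases in $x_b\in(0,1]$. A present brand's maximum equals $w_b(\gamma+\sigma x_b)$. It is therefore a continuous function $\psi_b(W)$ that decreases to zero on $W\ge W(\{b\})$.

Let $T_b$ be the largest $W$ with $\psi_b(W)\ge\Delta\kappa_b$, or zero if there is none. Start from $E=\varnothing$ and examine brands in decreasing order of $T_b$, admitting $b$ if $W(E\cup\{b\})\le T_b$. This is an ordered-entry construction in the manner of Berry (1992).

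At the end, every admitted brand has $W(E)\le T_b$, and every rejected brand has $W(E\cup\{b\})>T_b$. Entry lowers each incumbent's weight, so a rejected brand satisfies

$$\Delta g_b\le\psi_b(W(E\cup\{b\}))<\Delta\kappa_b .$$

This proves (P1). Property (P2) holds with $c_b=e^{-1-\theta_b}$. Adding $\tau$ to every $\theta_b$ multiplies all weights and maxima by $e^{-\tau}$ and raises $\Delta$, which proves (P3).

The Jacobian of $\alpha$ with respect to $w$ in (12) has quadratic form

$$\gamma\sum_b\frac{\xi_b^2}{w_b}+\frac\sigma W\Big[|\xi|^2+\Big(\sum_b\xi_b\Big)^2-(x\cdot\xi)\sum_b\xi_b\Big].$$

This is positive for $\xi\ne0$, because $|x|\le1$. Hence $w$ is smooth in $\theta$, and $-w$ is a monotone map of $\theta\in\mathbb R^N$.

*Step 3: An exact equilibrium.* Take $\varepsilon=1$. Weights are bounded for $\theta\ge0$, so Brouwer's theorem on a large box gives $\Gamma(\theta^*)=v_0\theta^*$. By Lemmas 2 and 3, with high probability there is a $\theta\in U_n$ with stable sets $E_t$ satisfying (9).

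Hold these sets fixed and define

$$F(\theta')=v_0\theta'-\frac1n\sum_tw(v_t,E_t,\theta').$$

This continuous map is strongly monotone on $\mathbb R^N$ with modulus $v_0$. It therefore has a zero $\hat\theta$, and $|\hat\theta-\theta|\le|F(\theta)|/v_0\le K/n$.

Between $\theta$ and $\hat\theta$, each threshold changes by a relative amount of at most $K/n$, with $K$ independent of $M$. For large $M$, every $E_t$ remains stable. The quantities $w(v_t,E_t,\hat\theta)/\Delta(\hat\theta)$ have state exactly $\hat\theta$ and maximize (11) in every type. They form an equilibrium.

The segment $I$ can be placed in any nonempty open subset of $O$, and the map from states to shares is a homeomorphism. This proves the second assertion. □

### A.4. Fixed Prices

**Proof of Proposition 4.** Take $2^\gamma=3/2$, $nv_0=10$, $\kappa=1/2$, and $(v_t^\gamma)=(12,10,10)$. A brand maximizes its share minus one sixth of its number of products. The table gives its largest share for each assortment size, up to exchanging types 2 and 3.

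| Rival's assortment | One product | Two | Three | Best responses |
|---|---|---|---|---|
| ∅ | 12/22 | 22/32 | 32/42 | {1} |
| {1} | 9/28 | 19/38 | 29/48 | {1,2}, {1,3} |
| {2} | 12/32 | 19.5/37 | 29.5/47 | {1} |
| {1,2} | 10/42 | 19/48 | 26.5/53 | {3} |
| {2,3} | 12/42 | 19.5/47 | 27/52 | {1} |
| {1,2,3} | 9/48 | 16.5/53 | 24/58 | {1} |

No two assortments are best responses to each other. □

For the rest of the appendix, $y$ is again the rivals' total attractiveness in a type. The threshold is

$$g_b(y)=(w-s_bd)/\Delta,$$

with $w$ and $d$ evaluated at $z=v_b$. By (4), this is the gross gain from the product up to $O(1/n)$.

**Lemma 4.** *The difference $g_b(0)-g_b(rv_b)$ has the sign of $s^*(r)-s_b$. If it is nonnegative, $g_b$ is strictly decreasing on $[rv_b,\infty)$. Also, $s^*$ is strictly increasing and $s^*(r)+s^*(1/r)=1$.*

**Proof.** The first assertion and the identity follow by substitution. With $Z=v_b+y$,

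$$\Delta g_b'(y)=\sigma v_bZ^{\gamma-2}\big(s_b\gamma D(y)-1\big),$$

where $D(y)$ is the average of $u^{\gamma-2}$ over $[y/Z,1]$. Since $D$ is strictly decreasing, $g_b'$ changes sign at most once, from positive to negative. This proves the second assertion. Applying it with $s_b=s^*(r)$ shows that $s^*(r')>s^*(r)$ for $r'>r$. □

The next lemma rules out all deviations, including those that replace a large part of the assortment.

**Lemma 5.** *At a given profile, let a brand have assortment $S$, share $s\le1/2$, costs $\kappa_t$, and thresholds $g_t$. Suppose that $\kappa_t\le g_t$ on $S$, that $\kappa_t\ge g_t$ off $S$, and that for all $h\in[0,1]$,*

$$\sum_{t\in S}g_t\mathbf 1\{\kappa_t\ge(1-h)g_t\}\le\frac{nh}2,\qquad \sum_{t\notin S}g_t\mathbf 1\{\kappa_t\le(1+h)g_t\}\le\frac{nh}2. \tag{13}$$

*Then $S$ is a best response.*

**Proof.** Describe a deviation by $e_t=1$ for additions, $e_t=-1$ for deletions, and $e_t=0$ otherwise. Let $s'$ be the new share and put $\zeta=(s'-s)/(1-s)\in[-1,1]$. From (1),

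$$n(s'-s)=\sum_te_t\frac{w_t-s'd_t}{\Delta}=\sum_te_tg_t(1-\zeta\lambda_t),$$

where $\lambda_t=(1-s)d_t/(w_t-sd_t)\in(0,1]$. The change in profit is $n(s'-s)-\sum_te_t\kappa_t$, which can therefore be written as

$$-n(1-s)\zeta^2+\sum_te_t\big[(1+\zeta)(1-\zeta\lambda_t)g_t-\kappa_t\big].$$

The factor $(1+\zeta)(1-\zeta\lambda_t)$ lies between $1+\zeta$ and $1-\zeta^2$. Integrating (13) gives

$$\sum_{t\in S}\big(\kappa_t-(1-h)g_t\big)^+\le\frac{nh^2}4,\qquad\sum_{t\notin S}\big((1+h)g_t-\kappa_t\big)^+\le\frac{nh^2}4 .$$

If $\zeta\ge0$, additions contribute at most $n\zeta^2/4$ to the sum and deletions at most $n\zeta^4/4$. If $\zeta<0$, additions contribute at most zero and deletions at most $n\zeta^2/4$. Since $1-s\ge1/2$, profit does not increase. □

**Proof of Proposition 5.** *Step 1: Part (i).* The feasible states with $s_b\ge s_b^*+\eta$ lie in a compact set on which $s\ge0$ and $\sum_cs_c<1$. Fix a point of this set. Choose $a$ and a vector $v$ in the support with $v_a/v_b=r_b$.

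Since $s_a<1-s_b<s^*(1/r_b)$, Lemma 4 lets us choose costs with

$$g_b(0)<\kappa_b<g_b(v_a),\qquad g_a(v_b)<\kappa_a<g_a(0).$$

Make all other costs prohibitive. For large $n$, brand $b$ wants to be present exactly when $a$ is present, and $a$ wants to be present exactly when $b$ is absent. The covering argument in the proof of Proposition 1 gives (i).

*Step 2: Nonexistence in (ii) and (iii).* At every profile, the gross gain from one product lies in $[1/K,K]$, with $K$ independent of the cost densities. Suppose $\bar s_b>s_b^*$. Give $b$ exponential costs with a very small mean and its rivals exponential costs with a very large mean. With high probability, in any equilibrium $b$ is alone in all but a small fraction of types. Its share is then close to $\bar s_b$, contradicting (i).

Now suppose the brands are exchangeable and $Ns_1^*<1$. By (i), with high probability any equilibrium has $P_0\ge p:=(1-Ns_1^*)/2$, and so $\Delta\le v_0/p$. Let $\underline v$ be the least possible attractiveness. For large $n$, a vacant type offers brand 1 a gross gain of at least $p^2\underline v^\gamma/(2v_0)$. If $v_0$ is small, then with high probability at least half the types must be offered. This gives $\Delta\ge\underline v^\gamma/2>v_0/p$, a contradiction.

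*Step 3: A stable rule.* Work on the open set of states with $s_b<s_b^*$ for all $b$. A type's rival attractiveness is either zero or at least $r_bv_b$, and $g_b$ is strictly decreasing on these values by Lemma 4.

Replace $g_b$ by its linear interpolation on $[0,r_bv_b]$, and extend it with slope $-1$ to $y<0$. The result is a continuous decreasing bijection from $\mathbb R$ to $(0,\infty)$. Let $Y_b$ be its inverse at $\kappa_b$. Following the pseudo-potential idea of Dubey et al. (2006), let $E^\circ$ maximize

$$\sum_{b\in E}v_bY_b-\sum_{\{a,b\}\subseteq E,\ a\ne b}v_av_b .$$

Adding $b$ against rival attractiveness $y$ changes this expression by $v_b(Y_b-y)$. Hence $E^\circ$ is stable, which proves (P1). The maximizer is almost surely unique and therefore locally constant in $\theta$. Lemma 4 gives (P2) with $c_b=1$. Scaling up a positive $\theta$ raises $\Delta$ and all shares, which gives (P3).

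For $\theta\ge0$, all thresholds are at most $\bar g=\max v_b^\gamma/v_0$, the maximum being over brands and the support. A type is then $h$-marginal with probability at most $K_0h$, where $K_0$ depends on neither $\theta$ nor $\varepsilon$. Choose $\varepsilon>0$ so that

$$\beta:=\max_bs_b^*+\varepsilon\bar gK_0<1/2 .$$

*Step 4: A fixed point.* Under the hypothesis of (ii), consider the box

$$0\le v_0\theta_b\le\mathbb E\big[v_b^\gamma\mathbf 1\{\kappa_b\le\bar g\}\big].$$

On this box $s_b<\bar s_b\le s_b^*$, and $\Gamma/v_0$ maps the box into itself.

Under the hypothesis of (iii), $\Gamma/v_0$ maps a long segment $\{(c,\dots,c):0\le c\le K\}$ into itself. On this segment $s_b<1/N\le s_b^*$.

In both cases Brouwer's theorem gives $\theta^*$, and Lemma 2 applies. Shrink $O$ so that on its closure $\theta>0$ and both $s_b$ and $\Gamma_b/\Delta$ are below $s_b^*$.

*Step 5: The sums in (13) in expectation.* Fix $\theta\in O$ and a brand $b$, and consider a type that follows $E^\circ$. Condition on $v$ and on the rivals' costs. The best set containing $b$ and the best set omitting $b$ do not depend on $\kappa_b$. The former is chosen exactly when $\kappa_b$ is below a cutoff $\kappa^\circ$.

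Let $g^+$ and $g^-$ be $b$'s thresholds in these two sets. Stability on both sides of the cutoff gives $g^-\le\kappa^\circ\le g^+$. The cost distribution function $F_b$ is concave with $F_b(0)=0$. The expected terms in (13) are therefore bounded, respectively, by

$$g^+\big[F_b(\kappa^\circ)-F_b((1-h)\kappa^\circ)\big]\le hg^+F_b(\kappa^\circ),$$

$$g^+\big[F_b((1+h)\kappa^\circ)-F_b(\kappa^\circ)\big]\le hg^+F_b(\kappa^\circ)$$

for all $h\ge0$. Moreover, $\mathbb E[g^+F_b(\kappa^\circ)]\le\mathbb E\,w_b(v,E^\circ)/\Delta$.

For a free type, replace its term by $\bar g\mathbf 1\{\text{the type is }h\text{-marginal}\}$, which bounds it under every stable assignment. Let $X(h)$ be either resulting sum divided by $n$. It is nondecreasing in $h$ and is an average of independent terms in $[0,\bar g]$. For large $n$, $\mathbb EX(h)\le\beta h$ for all $h$.

*Step 6: A state at which the bounds hold.* Choose $\eta>0$ with $(1+\eta)^3(\beta+\eta)\le1/2$. Fix $\theta\in I$ and condition on $\theta\in U_n$. Types remain independent, and each is conditioned on an event of probability $1-O(M/n)$. For large $n$, the conditional mean of $X(h)$ is thus at most $(\beta+\eta/2)h$, and its conditional variance is at most $Kh/n$.

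Apply Chebyshev's inequality at $h_k=(1+\eta)^kM/n$ for $k\ge0$. The conditional probability that $X(h_k)>(\beta+\eta)h_k$ for some $k$, some brand, and either sum is at most

$$\sum_k\frac K{nh_k}\le\frac {K'}M,$$

with $K'$ independent of $M$. Call $\theta$ *bad* if this happens.

The bad states in $U_n$ have expected measure at most $(K'/M)\mathbb E|U_n|$. By Markov's inequality and Lemma 3, $U_n$ contains a state that is not bad with probability at least $1-2K'/M-o(1)$. At such a state $X(h)=0$ for $h\le M/n$, so monotonicity gives

$$X(h)\le(1+\eta)(\beta+\eta)h\quad\text{for all }h\ge0 .$$

*Step 7: An exact equilibrium.* Assign stable sets at this state as in Lemma 2. The resulting profile has a state within $K/n$ of $\theta$. Its true thresholds $\hat g$ therefore satisfy $|\hat g/g-1|\le K/n$, with $K$ independent of $M$.

Every product has $|\kappa/g-1|>M/n$. For large $M$ and $n$, the sign of $\kappa-g$ is thus preserved, and

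$$\hat g\le(1+\eta)g,\qquad|\kappa/g-1|\le(1+\eta)\,|\kappa/\hat g-1| .$$

Each true sum in (13) is then at most $n(1+\eta)X((1+\eta)h)\le nh/2$. All shares are below $1/2$, so Lemma 5 shows that the profile is an equilibrium. Since $M$ can be arbitrarily large, the probability of existence tends to one. □
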